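\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\numberwithin{equation}{section}

\title{Pattern control via diffusion: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ruiz-Balet and Zuazua showed that a one-dimensional bistable reaction-diffusion equation, controlled through its diffusivity and its boundary values, can be driven in large time from any state with values in $[-1,1]$ to a steady-state arbitrarily close to a prescribed one, without leaving $[-1,1]$. Their proof relies on the staircase method and on Carleman estimates.

We prove this theorem without using any controllability result. After a phase of strong diffusion, we write the trajectory down and solve the equation for the diffusivity. The target is reached exactly if it is nonconstant and its diffusivity lies between two positive constants.
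\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem formulation and main results}
Consider the control system
\begin{equation}\label{pde}
\begin{cases}
\partial_t m-\partial_x\big(\mu(x,t)\partial_x m\big)=f(m) & (x,t)\in(0,1)\times(0,T),\\
m(0,t)=a_-(t),\quad m(1,t)=a_+(t) & t\in(0,T),\\
m(x,0)=m_0(x) & x\in(0,1),
\end{cases}
\end{equation}
with $m_0\in L^\infty((0,1);[-1,1])$. Throughout, $f\in C^1$ is bistable:
\begin{equation}\label{bistable}
f(-1)=f(0)=f(1)=0,\qquad f<0\ \text{ on }(-1,0),\qquad f>0\ \text{ on }(0,1).
\end{equation}
We write $\|f\|_\infty$ for the maximum of $|f|$ on $[-1,1]$.

A diffusivity is \emph{elliptic} if it is measurable and lies almost everywhere between two positive constants. The controls are \emph{admissible} if $\mu$ is elliptic and $a_\pm$ are Lipschitz with values in $[-1,1]$. For such controls, the classical existence theory and the maximum principle \cite{LSU} give a unique weak solution in $C([0,T];L^2)\cap L^2(0,T;H^1)$ with $-1\le m\le1$. This is the only result on parabolic equations that we take for granted, apart from Duhamel's formula.

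The set $\mathcal S$ of steady-states consists of all $m\in W^{1,1}(0,1)$ such that
\begin{equation}\label{steady}
-(\mu m')'=f(m)\quad\text{in }\mathcal D'(0,1),\qquad -1\le m\le 1,
\end{equation}
for some $\mu\in L^\infty(0,1)$ with $\mu\ge0$. Here we let $\mu$ degenerate, because \cite{RZ} imposes no positive lower bound on it. A steady-state is \emph{regular} if it is nonconstant and $\mu$ can be chosen elliptic. The set of regular steady-states is denoted by $\mathcal S_r$.

The main theorem of Ruiz-Balet and Zuazua \cite[Theorem 4]{RZ} states that, in large time, every $m_0$ can be driven to a steady-state that is arbitrarily close in $L^2$ to a given element of $\mathcal S$. We give an elementary proof of this result (Theorem \ref{main}), which also shows that targets in $\mathcal S_r$ are reached exactly. The hypotheses $\int_{-1}^1f=0$ and $f'(\pm1)<0<f'(0)$ of \cite{RZ} are not needed. We also recover the two theorems of \cite{RZ} on the structure of $\mathcal S$ (Propositions \ref{connected} and \ref{density}).

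\subsection{Applications and earlier work}
Control of the diffusivity is motivated in \cite{RZ} by morphogenesis, ecology and materials science. With boundary controls alone, the state constraints cause waiting times \cite{LTZ} and barriers \cite{PTZ,RZ20}.

The only earlier proof of the theorem that we know is that of \cite{RZ}. It first reaches $m\equiv0$ by strong diffusion and local null controllability. It then builds a path of steady-states in the phase plane, and follows this path by the staircase method of \cite{PZ}. Each step of the staircase applies a local exact controllability theorem. Since the coefficients are discontinuous, that theorem rests on the Carleman estimates for $BV$ coefficients of \cite{LR}. Below, all these tools are replaced by an explicit change of variables and a finite system of linear equations.

Several ideas are borrowed. From \cite{RZ} we keep the initial phase of strong diffusion, the idea of viewing one fixed steady-state through a moving window (translated there, dilated here), and the construction of steady-states by gluing balanced pieces. Slow motion along steady-states is the quasi-static deformation of Coron and Tr\'elat \cite{CT}. Expressing a trajectory through one function of time and its derivatives is the principle of flatness \cite{FLMR,LMR}. For the boundary control of the heat equation this leads to infinite series, whereas two derivatives suffice here. Solving the equation for its coefficient is classical in identification problems \cite{KN}.

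Exact control through a diffusion coefficient is also studied in \cite{H}, by a feedback method. That work concerns the different operator $\Delta(\mu m)$, monotone nonlinearities, and positive targets lying below the initial datum.

\subsection{Structure}
\begin{enumerate}
\item Section \ref{core} explains the mechanism and states the results.
\item Section \ref{proofs} contains the proofs.
\item Section \ref{open} lists some questions that the method leaves open.
\end{enumerate}

\section{Core phenomena and main results}\label{core}

\subsection{Monotone profiles}
Integrating the equation in $x$ gives
\begin{equation}\label{mu}
\mu(x,t)=\frac{1}{\partial_xm(x,t)}\Big(c(t)+\int_0^x\big(\partial_tm-f(m)\big)\,d\xi\Big),
\end{equation}
where $c(t)$ is the flux $\mu\partial_xm$ at $x=0$. Conversely, we may prescribe $m$ and $c$, define $\mu$ by \eqref{mu}, and take the traces of $m$ as boundary controls. The only issue is whether $\mu$ is positive and bounded. If $\partial_xm$ keeps one sign and stays away from zero, it suffices to take $c$ of that sign with $|c|$ large.

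In particular, with $\sigma\in\{-1,1\}$ and $c=\sigma(1+\|f\|_\infty)$, we find that
\begin{equation}\label{mono}
g\in W^{1,1}(0,1),\quad |g|\le1,\quad \operatorname{ess\,inf}\sigma g'>0
\qquad\Longrightarrow\qquad g\in\mathcal S .
\end{equation}
If such a $g$ is Lipschitz, we call it a \emph{ramp} of direction $\sigma$. Its diffusivity is then elliptic, so ramps belong to $\mathcal S_r$.

\subsection{Path connectivity and approximation}
If $M$ is a steady-state on an interval $[x_1,x_1+L]$ with diffusivity $\nu$, then
\begin{equation}\label{zoom}
M(x_1+Lx)\ \text{ is a steady-state on $[0,1]$ with diffusivity }\ L^{-2}\nu(x_1+Lx).
\end{equation}
Thus a nonconstant pattern can be made monotone by zooming in. This observation gives \cite[Theorem 1]{RZ}.

\begin{prop}\label{connected}
The set $\mathcal S$ is path connected in $C([0,1])$.
\end{prop}

Let $\mathcal C$ be the set of measurable $v:(0,1)\to[-1,1]$ for which $-f(v)$ has a primitive $p$ such that $v$ is nondecreasing on each component of $\{p>0\}$ and nonincreasing on each component of $\{p<0\}$. Taking $p=\mu m'$ shows that $\mathcal S\subset\mathcal C$.

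\begin{prop}\label{density}
Every $v\in\mathcal C$ is an $L^2$ limit of regular steady-states. If $p(0)=p(1)=0$, these can be chosen to vanish at $x=0$ and $x=1$.
\end{prop}

The second assertion contains \cite[Theorem 2]{RZ}. The step functions considered there consist of consecutive pairs of steps of opposite signs, with $\int f(v)=0$ over each pair, so one can take $p(x)=-\int_0^xf(v)$.

\subsection{Dynamic control}

\begin{theorem}\label{main}
Assume \eqref{bistable}. Let $m_1\in\mathcal S$, or more generally $m_1\in\mathcal C$, and let $\epsilon>0$. There is $T_{\epsilon,m_1}>0$ such that, for every $T\ge T_{\epsilon,m_1}$ and every $m_0\in L^\infty((0,1);[-1,1])$, there are admissible controls for which the solution of \eqref{pde} satisfies $-1\le m\le1$ and
\[
\|m(\cdot,T)-m_1\|_{L^2(0,1)}\le\epsilon .
\]
The state and the controls do not depend on $t$ for $t\in[T-1,T]$. In particular $m(\cdot,T)\in\mathcal S$, with diffusivity $\mu(\cdot,T)$ and boundary values $a_\pm(T)$.

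If $m_1\in\mathcal S_r$, the same holds with $\epsilon=0$.
\end{theorem}

The strategy is to reach a magnified monotone piece of the target and then to zoom out slowly. During the zoom, extrema enter the domain, and the numerator in \eqref{mu} must vanish at each of them. We correct the dilation by a term proportional to its speed. Because the correction acts on the space variable and not on the values of $m$, the conditions at the extrema are linear in it, whatever $f$ is.

\section{Proofs}\label{proofs}

\subsection{Preliminary results}

\begin{lemma}\label{ramp}
Every $m_0\in L^\infty((0,1);[-1,1])$ can be driven exactly to every ramp $g$ in time $2$ by admissible controls.
\end{lemma}

\begin{proof}
Let $\sigma$ be the direction of $g$. For $0\le t\le 1$ take $\mu\equiv K$ and $a_\pm=\pm\sigma$. Then $w=m-\sigma(2x-1)$ solves $\partial_tw=K\partial_{xx}w+f(m)$ with zero boundary values, and $|w|\le2$. By the sine expansion and the Cauchy--Schwarz inequality, the Dirichlet heat semigroup satisfies
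\[
\|\partial_xe^{t\Delta}u\|_{L^\infty}\le\kappa(t)\|u\|_{L^2},\qquad
\kappa(t)=\Big(2\sum_{n\ge1}n^2\pi^2e^{-2n^2\pi^2t}\Big)^{1/2}.
\]
The function $\kappa$ is $O(t^{-3/4})$ at $0$ and decays exponentially at infinity. For large $K$, Duhamel's formula therefore gives
\[
\|\partial_xw(\cdot,1)\|_{L^\infty}\le2\kappa(K)+\frac{\|f\|_\infty}{K}\int_0^\infty\kappa(t)\,dt\le1 .
\]
Hence $h=m(\cdot,1)$ is a ramp of direction $\sigma$.

For $1\le t\le2$ prescribe $m=(2-t)h+(t-1)g$, and define $\mu$ by \eqref{mu} with $c=\sigma(3+\|f\|_\infty)$. After multiplication by $\sigma$, the numerator and the denominator both lie between positive constants, so $\mu$ is elliptic.
\end{proof}

\begin{lemma}\label{dilation}
For every $M\in\mathcal S_r$ there is a ramp that can be driven exactly to $M$ in finite time by admissible controls.
\end{lemma}

\begin{proof}
(1) \emph{The flux has simple zeros.} Let $\nu$ be an elliptic diffusivity of $M$ and let $P=\nu M'$, so that
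\begin{equation}\label{ode}
M'=P/\nu,\qquad P'=-f(M).
\end{equation}
Then $M$ is Lipschitz and $P$ is $C^1$. If $P$ and $f(M)$ had a common zero, uniqueness for \eqref{ode} would make $M$ constant. So the zeros of $P$ are simple, and $|M|<1$ at each of them. If $0$ or $1$ is a zero of $P$, continue the solution of \eqref{ode} slightly beyond that point with $\nu=1$. Now \eqref{ode} and $|M|\le1$ hold on an interval $[\alpha,\beta]\supset[0,1]$, and the zeros of $P$ form a finite set $Z\subset(\alpha,\beta)$.

\smallskip
(2) \emph{The corrector.} For $\phi\in C_c^\infty(\alpha,\beta)$ put
\[
P_1(y)=-\int_\alpha^y\big((\xi-\alpha)M'+f(M)\phi'\big)\,d\xi,\qquad
P_2(y)=-\int_\alpha^yM'\phi\,d\xi .
\]
We claim that, for some $\phi$, both functions vanish on $Z$. Integration by parts gives, for $z\in Z$,
\[
P_1(z)=b_z-f(M(z))\phi(z)+\int_\alpha^zf'(M)M'\phi\,d\xi,
\]
where $b_z$ does not depend on $\phi$. If $\phi$ is a sum of narrow bumps with $\phi(z)=b_z/f(M(z))$, then $P_1(z)$ and $P_2(z)$ are $O(\|\phi\|_{L^1})$, and so arbitrarily small. But the range of the affine map $\phi\mapsto(P_1(z),P_2(z))_{z\in Z}$ is an affine subspace of $\mathbb R^{2|Z|}$, hence closed. It therefore contains $0$, which proves the claim.

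Fix such a $\phi$. Since $P_1$ and $P_2$ are Lipschitz and the zeros of $P$ are simple,
\begin{equation}\label{ratio}
|P_1|+|P_2|\le C|P|\quad\text{on }[\alpha,\beta].
\end{equation}

\smallskip
(3) \emph{The trajectory.} Choose $s_0>1$ so large that $P\neq0$ on $[\alpha,\alpha+(1-\alpha)/s_0]$. Let $s:[0,\tau]\to[1,s_0]$ be smooth, equal to $s_0$ near $t=0$ and to $1$ near $t=\tau$. Set
\[
X(y,t)=\alpha+s(t)(y-\alpha)+\dot s(t)\phi(y),\qquad
Q(y,t)=s(t)P(y)+\dot s(t)P_1(y)+\ddot s(t)P_2(y).
\]
Comparing the coefficients of $s$, $\dot s$ and $\ddot s$, we see that
\begin{equation}\label{identity}
-Q_y=M'X_t+f(M)X_y .
\end{equation}
By stretching time we make $\dot s$ and $\ddot s$ as small as we wish. In view of \eqref{ratio}, we may then assume that $X_y$ and $Q/P$ take values in $[\frac12,s_0+\frac12]$.

Thus $X(\cdot,t)$ is a diffeomorphism of $[\alpha,\beta]$ onto $[\alpha,\alpha+s(t)(\beta-\alpha)]\supset[0,1]$, depending smoothly on $t$. For $x=X(y,t)\in[0,1]$ define
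\[
m(x,t)=M(y),\qquad \mu(x,t)=\nu(y)\,X_y(y,t)\,\frac{Q(y,t)}{P(y)} .
\]
Then $m$ is Lipschitz, $|m|\le1$, and $\mu$ is elliptic. Almost everywhere we have $\partial_xm=M'/X_y$ and $\partial_tm=-M'X_t/X_y$. So the flux $\mu\partial_xm=Q(y,t)$ is Lipschitz, and \eqref{identity} yields
\[
\partial_tm-\partial_x(\mu\partial_xm)=-\frac{M'X_t+Q_y}{X_y}=f(m).
\]
Hence $m$ solves \eqref{pde} with its own traces as boundary controls. It starts from $M(\alpha+(x-\alpha)/s_0)$, which is a ramp by the choice of $s_0$, and it ends at $M$.
\end{proof}

\subsection{Proof of Proposition \ref{density}}
Theorem \ref{main} uses this proposition only for targets outside $\mathcal S_r$. We approximate $v$ on each interval of monotonicity, keeping the sign of the integral of $f(v)$ over it.

\smallskip
(1) \emph{Reduction to finitely many blocks.} After an arbitrarily small change of $v$ in $L^2$, we may assume that $[0,1]$ is divided into finitely many intervals, called blocks, labelled alternately \emph{up} and \emph{down}, such that:
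\begin{itemize}
\item $p=0$ at the interior nodes of the subdivision;
\item on an up block, $p\ge0$ and $v$ is nondecreasing;
\item on a down block, $p\le0$ and $v$ is nonincreasing.
\end{itemize}
Indeed, keep finitely many components of $\{p\ne0\}$, so that the others have small total length, and set $v=p=0$ on the others. Outside the kept components $f(v)=-p'=0$ almost everywhere, so there we can replace $v$ by a nearby step function with values in $\{-1,0,1\}$. The kept components and the steps are the blocks, the steps being labelled arbitrarily. To make the labels alternate, insert short blocks with $v=p=0$ where needed, and rescale the total length to one.

If there is a single block, then $v$ is monotone and hence a limit of ramps. Assume that there are at least two.

\smallskip
(2) \emph{One block.} Let $[a,b]$ be an up block; down blocks are treated by reflection in $x$. For $0<\theta<1$, let $\mathcal L_\theta$ be the convex set of $M\in C^1([a,b])$ such that $M(a)=-\theta$, $M(b)=\theta$, and $M'(x)/\big((x-a)(b-x)\big)$ lies between two positive constants. Its $L^2$ closure contains every nondecreasing function with values in $[-\theta,\theta]$. To see this, make the function equal to $-\theta$ near $a$ and to $\theta$ near $b$, mollify it, and take a convex combination giving a small weight to the cubic polynomial in $\mathcal L_\theta$. So the distance to $\mathcal L_\theta$ of any nondecreasing function with values in $[-1,1]$ tends to zero as $\theta\to1$.

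The functional $\Phi(u)=\int_a^bf(u)$ is $L^2$-continuous on such functions. We claim that, given $\eta>0$, for all $\theta$ close to $1$ there is $M\in\mathcal L_\theta$ with
\begin{equation}\label{sign}
\|M-v\|_{L^2(a,b)}<\eta,\qquad \operatorname{sign}\Phi(M)=\operatorname{sign}\Phi(v)\in\{-1,0,1\}.
\end{equation}
This is clear if $\Phi(v)\neq0$. If $\Phi(v)=0$, compress the graph of $v$ horizontally by the factor $1-\delta$, and insert a plateau of height $\pm\frac12$ and length $\delta(b-a)$ at a place that preserves monotonicity. The resulting functions $v_\pm$ tend to $v$ as $\delta\to0$, and the numbers $\Phi(v_\pm)=\delta(b-a)f(\pm\frac12)$ have opposite signs. For $\theta$ close to $1$, therefore, $\Phi$ takes both signs on the convex set $\{M\in\mathcal L_\theta:\|M-v\|_{L^2}<\eta\}$, and so it has a zero there.

\smallskip
(3) \emph{Gluing.} Use the same $\theta$ on all blocks. The pieces join into a function $M\in C^1([0,1])$, as close to $v$ as we wish. Since $\Phi(v)=p(a)-p(b)$, it follows from \eqref{sign} that $-f(M)$ has a primitive $P$ that vanishes at all interior nodes and has the sign of $p$ at $0$ and $1$.

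On an up block, $P\ge0$ at both ends, and $P'=-f(M)$ is first positive and then negative. So $P>0$ inside up blocks, and likewise $P<0$ inside down blocks. Near an interior node, both $|M'|$ and $|P|$ are comparable to the distance to the node, the latter because $f(\pm\theta)\ne0$. Hence $M$ is a steady-state with the elliptic diffusivity $P/M'$ on every interval $[x_1,x_2]\subset(0,1)$. Applying \eqref{zoom} with $x_1$ close to $0$ and $x_2$ close to $1$ gives a regular steady-state close to $v$.

If $p(0)=p(1)=0$, we add in step (1) a short block with $v=p=0$ at each end, and take for $x_1$ and $x_2$ the zeros of $M$ in these two blocks. \qed

\subsection{Proof of Theorem \ref{main}}
If $m_1\in\mathcal S_r$, let $M=m_1$. Otherwise choose $M\in\mathcal S_r$ with $\|M-m_1\|_{L^2}\le\epsilon$, by Proposition \ref{density}. Lemma \ref{dilation} gives a ramp $g$ and a time $\tau$, both depending only on $M$.

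Drive $m_0$ to $g$ during $[0,2]$ by Lemma \ref{ramp}, and $g$ to $M$ during $[2,2+\tau]$. From then on, use the diffusivity and the boundary values of $M$, so that the state stays equal to $M$. These controls are admissible, and the theorem holds with $T_{\epsilon,m_1}=\tau+3$. \qed

\subsection{Proof of Proposition \ref{connected}}
We join each $m\in\mathcal S$ to $0$. If $m$ is nonconstant, then $f(m)\not\equiv0$, so the continuous flux $p=\mu m'$ is nonzero at some $x_0\in(0,1)$. Near $x_0$, the derivative $m'$ has the sign of $p$ and $|m'|\ge|p|/\|\mu\|_{L^\infty}$. By \eqref{zoom}, the functions $m(x_0+\lambda(x-x_0))$, $0<\lambda\le1$, form a path in $\mathcal S$. For small $\lambda$ it reaches a function $g$ as in \eqref{mono}, and by \eqref{mono} the segment from $g$ to $0$ lies in $\mathcal S$.

If $m$ is constant, first follow the segment from $m$ to the ramp $g(x)=x$, which also lies in $\mathcal S$ by \eqref{mono}. \qed

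\section{Open problems and perspectives}\label{open}

\noindent\textbf{1. Other nonlinearities.}
Lemmas \ref{ramp} and \ref{dilation} use only that $f\in C^1$ and $f(\pm1)=0$. Exact controllability to $\mathcal S_r$ in large time therefore holds for all such $f$, including monostable ones. Our approximation of degenerate targets does use the sign conditions in \eqref{bistable}.

\smallskip
\noindent\textbf{2. Exactly reachable states.}
Outside $\mathcal S_r$, Theorem \ref{main} gives approximate controllability, as does \cite[Theorem 4]{RZ}. The state $m\equiv0$ can be reached exactly by local null controllability, as in \cite{RZ}. We do not know which degenerate steady-states can.

\smallskip
\noindent\textbf{3. Minimal controllability time.}
The dilation must be slow for $X_y$ and $Q/P$ to stay positive. The proof does not decide whether regular steady-states can be reached exactly in arbitrarily short time.

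\smallskip
\noindent\textbf{4. Several space dimensions.}
In one dimension, a flux comes from a positive diffusivity as soon as it has the sign of the gradient. In higher dimensions it must also be parallel to the gradient, and the conditions on the corrector are no longer finite in number.

\begin{thebibliography}{99}

\bibitem{CT} J.-M. Coron and E. Tr\'elat, \emph{Global steady-state controllability of one-dimensional semilinear heat equations}, SIAM J. Control Optim. \textbf{43} (2004), 549--569.

\bibitem{FLMR} M. Fliess, J. L\'evine, P. Martin and P. Rouchon, \emph{Flatness and defect of non-linear systems: introductory theory and examples}, Internat. J. Control \textbf{61} (1995), 1327--1361.

\bibitem{H} I. Hrinca, \emph{Feedback exact controllability of the nonlinear diffusion equation with controller in coefficients}, arXiv:2611.29131 (2026).

\bibitem{KN} S. Kitamura and S. Nakagiri, \emph{Identifiability of spatially-varying and constant parameters in distributed systems of parabolic type}, SIAM J. Control Optim. \textbf{15} (1977), 785--802.

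\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, \emph{Linear and quasi-linear equations of parabolic type}, American Mathematical Society, 1968.

\bibitem{LMR} B. Laroche, P. Martin and P. Rouchon, \emph{Motion planning for the heat equation}, Internat. J. Robust Nonlinear Control \textbf{10} (2000), 629--643.

\bibitem{LR} J. Le Rousseau, \emph{Carleman estimates and controllability results for the one-dimensional heat equation with $BV$ coefficients}, J. Differential Equations \textbf{233} (2007), 417--447.

\bibitem{LTZ} J. Loh\'eac, E. Tr\'elat and E. Zuazua, \emph{Minimal controllability time for the heat equation under unilateral state or control constraints}, Math. Models Methods Appl. Sci. \textbf{27} (2017), 1587--1644.

\bibitem{PZ} D. Pighin and E. Zuazua, \emph{Controllability under positivity constraints of semilinear heat equations}, Math. Control Relat. Fields \textbf{8} (2018), 935--964.

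\bibitem{PTZ} C. Pouchol, E. Tr\'elat and E. Zuazua, \emph{Phase portrait control for 1D monostable and bistable reaction-diffusion equations}, Nonlinearity \textbf{32} (2019), 884--909.

\bibitem{RZ20} D. Ruiz-Balet and E. Zuazua, \emph{Control under constraints for multi-dimensional reaction-diffusion monostable and bistable equations}, J. Math. Pures Appl. \textbf{143} (2020), 345--375.

\bibitem{RZ} D. Ruiz-Balet and E. Zuazua, \emph{Pattern control via diffusion interaction}, arXiv:2407.17514 (2024).

\end{thebibliography}

\end{document}
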